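# Posterior Sampling Exponentially Beyond the Spectral Threshold via Lifted Tilted Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted transport of Bruna and Han samples the posterior of a linear inverse problem when the precision matrix $Q$ of the measurements has spectral width below the inverse susceptibility of the prior. For a binary prior the critical width is $1$, and sampling is NP-hard in general beyond it. This excludes ill-conditioned measurements except at low signal-to-noise ratio.

We show that for product priors it suffices to control the *logarithm* of $\|Q\|$. If the $n$ coordinates lie in $[-1,1]$ and $\max_iQ_{ii}\cdot\log(2+\|Q\|)\le c$, then the Gibbs sampler has relaxation time $O(n(1+\|Q\|)^2)$, for every such prior and every observation. The condition involves neither the dimension nor the rank. It is optimal up to the constant: for each small fixed $\varepsilon$, sampling is NP-hard when $Q_{ii}\le\varepsilon$ and $\|Q\|\le Ce^{5/\varepsilon}$. The proof also shows that a sum of independent random vectors with $|X_i|\le1$ and $\sum_iX_iX_i^\top\preceq\Lambda I$ becomes strongly log-concave after adding Gaussian noise of variance $C\log(2+\Lambda)$. The usual covariance bound requires variance $\Lambda$.

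## 1 Introduction

A Bayesian treatment of the inverse problem $y=Ax+\sigma\xi$, with $x\sim\pi$ and Gaussian noise $\xi$, requires samples from
$$\nu(dx)\propto e^{-\frac12x^\top Qx+b\cdot x}\,\pi(dx),\qquad Q=\sigma^{-2}A^\top A .$$
When $Q$ is a multiple of the identity, this is a denoising problem. Bruna and Han [BH24] reduced the general problem to denoising, together with sampling an auxiliary "boosted" posterior. The boosted posterior is strongly log-concave if
$$\big(\lambda_{\max}(Q)-\lambda_{\min}(Q)\big)\,\chi_{\|Q\|}(\pi)<1,\tag{1}$$
where $\chi_t$ is the susceptibility of the prior. For Ising models, (1) meets the computational threshold in terms of spectral width [Kun24, GKK24]. Bruna and Han ask whether poorly conditioned measurements can also be handled, and whether the method extends to nonlinear problems.

For a blur or a compressive measurement, $\lambda_{\min}(Q)$ is essentially zero. Then (1) requires *every direction* to be measured weakly. Such operators, however, spread each coordinate over many measurements. The precision $Q_{ii}$ of a single coordinate is far smaller than $\|Q\|$, and (1) makes no use of this. We therefore ask: **if $Q_{ii}\le\varepsilon$ for all $i$, how large can $\|Q\|$ be before posterior sampling becomes hard?**

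For bounded product priors, the answer is $\exp(\Theta(1/\varepsilon))$, in every dimension. For the binary prior the results compare as follows.

| Result | Range of $\Vert Q\Vert$, over all $Q\succeq0$ with $Q_{ii}\le\varepsilon$ |
|---|---|
| Spectral criterion [BB19, EKZ22, BH24] | tractable below $1$ |
| Entrywise $\tanh$ criterion [GSZ26] | reaches at most $O(\varepsilon^{-2})$ (Section 5.2) |
| Corollary 6 | tractable up to $e^{c/\varepsilon}$ |
| Theorem 2 | NP-hard from $Ce^{5/\varepsilon}$ on |

The priors may be discrete or multimodal, the observation may be adversarial, and the forward map may be a sum of nonlinear functions of independent blocks.

The proof has two parts. We first add fictitious measurements of the tensor powers of each block, which makes the posterior accessible to an exact calculation. We then remove them through a chain of short tilted-transport steps. Each step costs a constant amount of noise on the true measurements and multiplies the noise on the fictitious ones by a constant factor. Logarithmically many steps therefore suffice.

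### 1.1 Related Work

The spectral condition for spin systems is due to [BB19, EKZ22, AJK+21]. Decompositions along Gaussian observations underlie both stochastic localization [CE22] and the Polchinski flow [BBD23], and our chain of steps is of this kind.

Several works allow large eigenvalues of $Q$ when there are few of them [KLR22, AKV24, MS25]. In particular, Mikulincer and Sohn [MS25] prove optimal mixing with one such eigenvalue, when its contribution to the diagonal is polynomially small in $n$. The closest work is that of Guo, Spielman and Zhang [GSZ26], who give a spectral criterion for Ising models in terms of the entrywise $\tanh$ of the couplings.

Our Lemma 11 is a version, for arbitrary spins, of the Bochner method of [BCDP06]. The use of positive definiteness of $1-e^{-\phi}$ for a pair potential $\phi$ comes from [KKO13]. For continuous spins, the Helffer–Ledoux argument [Led01] also tolerates large convex interactions. It needs a one-site Poincaré inequality for the gradient, which fails for discrete priors. The new ingredients here are the contraction estimate of Theorem 3 and its combination with the lift.

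For general diffusion priors, posterior sampling is intractable [GJP+24, MRR26]. Guarantees are known under global or local log-concavity [XGP25], and for a sparse prior with random measurements [LXC26].

**Notations.** $c,C,C_0,C_1$ are positive absolute constants, and $c,C$ may change from line to line. $\gamma_\Gamma$ is the centered Gaussian density with covariance $\Gamma$, and $|u|_\Gamma^2=u^\top\Gamma u$. The tilt $\mathsf T_{Q,b}\pi$ has density proportional to $e^{-x^\top Qx/2+b\cdot x}$ with respect to $\pi$. The susceptibility is $\chi_t(\pi)=\sup_b\|\mathrm{Cov}(\mathsf T_{tI,b}\pi)\|$. The letter $\xi$ denotes an independent standard Gaussian vector.

## 2 Preliminaries

**Problem Setup.** Let $x_1,\dots,x_n$ be independent, with arbitrary laws $\pi_i$ on arbitrary measurable spaces. We observe
$$y=S+\sigma\xi\in\mathbb R^{d},\qquad S=\sum_{i=1}^nA_i(x_i).$$
The measurable maps $A_i$ satisfy, for all $x$,
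$$|A_i(x_i)|\le1,\qquad \sum_iA_i(x_i)A_i(x_i)^\top\preceq\Lambda I.\tag{2}$$
We write $\nu$ for the posterior and $p$ for the density of $y$.

In the linear case, $x_i\in[-1,1]$ and $A_i(x_i)=x_ia_i$, where the $a_i$ are the columns of $A$. After scaling so that $\max_i|a_i|=1$, we have $\max_iQ_{ii}=\sigma^{-2}$. We may take $\Lambda=\|A\|^2$, so that $\|Q\|=\Lambda/\sigma^2$.

**Relaxation of the Gibbs Sampler.** Let $\mathsf C(\nu)$ be the best constant in
$$\mathrm{Var}_\nu\,\varphi\le\mathsf C(\nu)\sum_i\mathbb E_\nu\mathrm{Var}(\varphi\mid x_{-i}).$$
The Gibbs sampler resamples a uniformly chosen coordinate from its conditional law. Its relaxation time is $n\,\mathsf C(\nu)$.

**The Bakry–Émery Step.** If a density $m$ satisfies $-\nabla^2\log m\succeq K^{-1}$ with $K\succ0$, then [BGL14]
$$\mathrm{Var}_mF\le\mathbb E_m|\nabla F|_K^2,\qquad \log\mathbb E_me^{F-\mathbb E_mF}\le\tfrac12\sup|\nabla F|_K^2.\tag{3}$$
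We use the decomposition behind [BB19, BH24] in the following form.

**Fact 1.** *Let $x\sim\nu$, let $T(x)$ be a bounded vector, and let $z=T(x)+\xi$. Suppose $\mathrm{Cov}(T\mid z)\preceq\gamma I$ for all $z$, with $\gamma<1$. Then*
$$\mathrm{Var}\,\varphi\le(1-\gamma)^{-1}\mathbb E\,\mathrm{Var}(\varphi\mid z),\qquad \mathsf C(\nu)\le(1-\gamma)^{-1}\sup_z\mathsf C(\nu(\cdot\mid z)).$$

*Proof.* The negative log-density of $z$ has Hessian $I-\mathrm{Cov}(T\mid z)\succeq(1-\gamma)I$. The gradient $\nabla\mathbb E[\varphi\mid z]=\mathrm{Cov}(\varphi,T\mid z)$ has squared norm at most $\gamma\,\mathrm{Var}(\varphi\mid z)$. Apply (3) and the law of total variance. For the second claim, use $\mathbb E\,\mathrm{Var}(\varphi\mid x_{-i},z)\le\mathbb E\,\mathrm{Var}(\varphi\mid x_{-i})$. ∎

## 3 Computational Hardness

We begin with the limit on any algorithm. Both parameters in the following statement stay fixed as the dimension grows.

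**Theorem 2 (Hardness).** *Fix $\varepsilon\in(0,1/4]$. Consider $\nu(x)\propto e^{-x^\top Qx/2}$ on $\{\pm1\}^n$, for rational $Q\succeq0$ with*
$$\max_iQ_{ii}\le\varepsilon,\qquad\|Q\|\le Ce^{5/\varepsilon}.$$
*If a polynomial-time algorithm samples all these measures within total variation $1/2$, then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix A. As in [GKK24], it encodes MAX-CUT with bimodal gadgets. Here the bimodality comes from the lattice structure of a sum of signs, which survives Gaussian smoothing with exponentially small amplitude.

## 4 Posterior Sampling via Lifted Tilted Transport

**A Motivating Example.** Let $S$ be a sum of $n$ random signs, so $\Lambda=n$. The density of $S+\sigma\xi$ is roughly a Gaussian profile of curvature $1/n$, multiplied by a periodic ripple of amplitude $e^{-c\sigma^2}$. Each additional unit of noise variance divides the ripple by a constant. One therefore expects log-concavity from $\sigma^2\asymp\log n$ on. We now define a quantity that plays the role of the ripple for arbitrary vectors and priors.

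**Linear Response and its Defect.** Let $X_i=X_i(x_i)$ be vectors in a Euclidean space, where each $x_i$ takes finitely many values. In this section $S=\sum_iX_i$. For a noise covariance $\Gamma\succ0$, put
$$p_\Gamma(y)=\mathbb E_\pi\gamma_\Gamma(y-S),\qquad\nu_{\Gamma,y}(x)\propto\pi(x)\gamma_\Gamma(y-S).$$
A *test* is a pair $(g,\theta)$ consisting of functions $g_i(x_i)$ and a vector $\theta$. Its observable is
$$f=\sum_ig_i(x_i)+\theta^\top\Gamma^{-1}(S-y).$$
With expectations under $\nu_{\Gamma,y}$, define
$$\psi(y)=\mathbb Ef,\qquad u=\nabla\psi(y),\qquad h_i=\mathbb E[f\mid x_i]-\psi(y).$$

Fixing $x_i$ affects $f$ in two ways. It fixes $g_i$, and it shifts the observation seen by the other sites by $-X_i$. Linear response thus predicts $h_i\approx g_i-u\cdot X_i$, up to a constant. The *defect* is
$$r_i=h_i-g_i+u\cdot X_i .$$

For families of one-site functions write $\langle g,h\rangle=\sum_i\mathrm{Cov}(g_i,h_i)$ and $|g|^2=\langle g,g\rangle$. Let $uX$ denote the family $(u\cdot X_i)_i$, and set
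$$\|f\|^2=|g|^2+|\theta|_{\Gamma^{-1}}^2 .$$
Let $\alpha(\Gamma)$ and $\rho(\Gamma)$ be the best constants in
$$\mathrm{Var}f\le\alpha(\Gamma)\|f\|^2,\qquad |r|\le\rho(\Gamma)\|f\|,$$
over all tests, all $y$, and **all product priors** of full support. Lemma 9 shows that a small defect controls variances:
$$\alpha(\Gamma)\le1+\rho(\Gamma).\tag{4}$$

**Contraction of the Defect.** We call the passage from $\Gamma_0$ to $\Gamma=\Gamma_0+\Delta$ a *$\delta$-step* if
$$0\prec\Delta\preceq\delta\,\Gamma_0\qquad\text{and}\qquad|X_i(v)-X_i(v')|_{\Delta^{-1}}\le\delta\quad\text{for all }i,v,v'.$$
Thus the added noise is small compared with the existing noise, and large compared with the change caused by one site.

**Theorem 3 (One step of transport).** *There is an absolute constant $C_0$ such that, for every $\delta$-step with $\delta\le1/6$ and $\alpha(\Gamma_0)\le3$,*
$$\rho(\Gamma)\le C_0\,\delta\,\big(1+\rho(\Gamma_0)\big).$$

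Neither $n$ nor $\Lambda$ appears. For small $\delta$, the theorem and (4) keep a small defect small along any sequence of steps.

**The Lift.** To start such a sequence we enlarge the measurements. For $A_i$ satisfying (2), set
$$X_i=\Big(A_i,\ \tfrac12A_i^{\otimes2},\ \tfrac13A_i^{\otimes3},\dots\Big)\in H_1\oplus H_2.\tag{5}$$
Here $H_1=\mathbb R^d$, and $H_2$ is the finite-dimensional span of the finitely many values of the remaining components.

**Proposition 4 (The lifted posterior).** *For the features (5) and every $s\ge14$, we have $\alpha(sI)\le2$. Moreover, $\mathsf C(\nu_{sI,y})\le2$ for every $y$ and every product prior.*

The original problem corresponds to infinite noise on $H_2$. A $\delta$-step can increase the noise variance additively on $H_1$ and geometrically on $H_2$. After $O(\log(2+\Lambda))$ steps, the measurements in $H_2$ are weak enough to be removed by Fact 1. Theorem 3 and Proposition 4 are proved in Appendix B.

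## 5 Quantitative Conditions for Provable Sampling

### 5.1 A Logarithmic Sufficient Condition

**Theorem 5 (Main theorem).** *Assume (2), put $L=\log(2+\Lambda)$, and let $\sigma^2\ge CL$. For all priors $\pi_i$ and all $y$, the following hold.*

*(i) Fast relaxation:*
$$\mathsf C(\nu)\le C(1+\Lambda/\sigma^2)^2 .$$

*(ii) Covariance: for all bounded $g_i$ and all $\theta\in\mathbb R^d$,*
$$\mathrm{Var}_\nu\Big(\sum_ig_i(x_i)+\frac{\theta\cdot S}{\sigma}\Big)\le\Big(1+C\big(L/\sigma^2\big)^{1/3}\Big)\Big(\sum_i\mathrm{Var}_\nu\,g_i+|\theta|^2\Big).$$

*(iii) Log-concavity: the density of $S+\sigma\xi$ satisfies*
$$-\nabla^2\log p\succeq\frac{I}{12(\sigma^2+\Lambda)} .$$

The proofs for this section are in Appendix C. In the notation of linear inverse problems, the theorem gives the following.

**Corollary 6 (Linear inverse problems).** *Let $\pi$ be a product measure on $[-1,1]^n$, and let $Q\succeq0$ satisfy*
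$$\max_iQ_{ii}\cdot\log(2+\|Q\|)\le c .$$
*Then $\mathsf C(\mathsf T_{Q,b}\pi)\le C(1+\|Q\|)^2$ for every $b$. Started from the product measure $\mathsf T_{0,b}\pi$, the Gibbs sampler reaches total variation error $\eta\le1/2$ after*
$$O\big(n(1+\|Q\|)^2(n\|Q\|+\log(1/\eta))\big)$$
*updates.*

Each update is a draw from a scalar denoising posterior $\mathsf T_{Q_{ii},\cdot}\,\pi_i$. The lift is used only in the analysis.

The new condition can be combined with (1), which also admits priors with pairwise dependence.

**Corollary 7 (Combination with susceptibility).** *Let $\pi$ be a product measure on $[-1,1]^n$, and let $\kappa\in(0,1)$. Suppose $Q=tI-J+Q'$, where $t\ge0$ and $J,Q'\succeq0$. Suppose also that $\max_iQ'_{ii}\le\varepsilon$ and*
$$\|J\|\,\chi_t(\pi)\le1-\kappa,\qquad\varepsilon\log(2+\|Q'\|/\varepsilon)\le c\,\kappa^3 .$$
*Then $\mathsf C(\mathsf T_{Q,b}\pi)\le C\kappa^{-1}(1+\|Q'\|)^2$ for every $b$.*

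Taking $Q'=0$, $t=\|Q\|$ and $J=tI-Q$ recovers condition (1) for these priors.

### 5.2 Comparisons

**With the susceptibility criterion.** For signs and a rank-deficient operator, (1) reads $\sigma^2>\Lambda$. Theorem 5 needs $\sigma^2\ge C\log(2+\Lambda)$. This order is necessary for sampling by Theorem 2, and for log-concavity by (6) below.

**With entrywise criteria.** Take three blocks of $B$ spins, with $Q_{ij}=\varepsilon$ within blocks and $Q_{ij}=-\varepsilon/2$ between blocks. Then $Q\succeq0$ and $\|Q\|=3\varepsilon B/2$. The zero-diagonal matrix with entries $\tanh(-Q_{ij})$ has constant row sums, which are at least
$$B\big(2\tanh(\varepsilon/2)-\tanh\varepsilon\big)\ge c\,\varepsilon^2\|Q\| .$$
A criterion that bounds its top eigenvalue by a constant therefore stops at $\|Q\|=O(\varepsilon^{-2})$.

**With lattice smoothing.** One may always take $\Lambda=n$. So $\sigma^2\ge C\log(2+n)$ suffices with no spectral assumption, for any independent vectors in the unit ball of any dimension. This is the scale at which Gaussian measures on lattices can be sampled [GPV08], now obtained for arbitrary priors.

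## 6 Case Studies

### 6.1 Ising Models

**Corollary 8 (Two-sided spectral threshold).** *Fix $\lambda_+\in(0,1/4]$ and $\lambda_->0$. Consider the measures $\nu\propto e^{x^\top Jx/2+b\cdot x}$ on $\{\pm1\}^n$, where $J$ has zero diagonal and spectrum in $[-\lambda_-,\lambda_+]$.*

*(i) If $\lambda_+\log(2+\lambda_-)\le c$, Glauber dynamics has relaxation time $O(n(1+\lambda_-)^2)$.*

*(ii) If $\lambda_-\ge Ce^{5/\lambda_+}$, this class has no polynomial-time sampler unless $\mathsf{NP}=\mathsf{RP}$.*

For (i), apply Corollary 6 to $Q=\lambda_+I-J$. For (ii), take $J=\mathrm{diag}(Q)-Q$ in Theorem 2.

### 6.2 Deblurring and Compressed Sensing

Let $A$ average a periodic image over windows of $w$ pixels. Then $\|Q\|=\sigma^{-2}$ and $Q_{ii}=\sigma^{-2}/w$. For independent bounded pixels, Theorem 5 applies once $\sigma^2\ge C\log(2+w)/w$, whatever the image size. For binary pixels, (1) requires $\sigma^2$ of order one.

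Next let $A\in\mathbb R^{d\times n}$ have unit columns and $\|A\|^2\le Cn/d$. Then $\sigma^2\ge C\log(2+n/d)$ suffices, where (1) requires $\sigma^2\gtrsim n/d$. Neither $A$ nor $y$ needs to be random.

### 6.3 Gaussian Mixtures

Let $\pi=\mu*\gamma_{\tau^2I}$, where $\mu$ is a product measure on $[-1,1]^n$. Given the mixture center, the posterior is an explicit Gaussian. The posterior of the center is a tilt of $\mu$ with matrix
$$A^\top(\sigma^2I+\tau^2AA^\top)^{-1}A\preceq P/\tau^2,$$
where $P$ projects onto the row space of $A$. Put $\ell=\max_iP_{ii}$. Theorem 5 then applies at *every* noise level $\sigma$, provided $\tau^2\ge C\ell\log(2+1/\ell)$.

### 6.4 Quantized Measurements

Suppose $z=S+\sigma\xi$ is observed only through a bounded log-concave likelihood. One-bit, quantized and saturated measurements are examples, since each confines $z$ to a convex set.

By Theorem 5(iii), the posterior of $z$ has Poincaré constant at most $12(\sigma^2+\Lambda)$. Part (iii) also gives $\mathrm{Cov}(S\mid z)\preceq\sigma^2I$, so $|\nabla\mathbb E[\varphi\mid z]|^2\le\sigma^{-2}\mathrm{Var}(\varphi\mid z)$. The proof of Fact 1, together with part (i), now gives $\mathsf C\le C(1+\Lambda/\sigma^2)^3$ for the posterior of $x$.

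## 7 Discussion and Future Work

For bounded product priors, the tolerable precision of the best-measured direction is exponential in the inverse precision of a single coordinate. Three questions remain open.

- The constants in the two exponents do not match. The lattice example suggests that the exponent in Appendix A is the true one.
- The factor $(1+\|Q\|)^2$ in the relaxation time comes from removing the lift, and may be unnecessary.
- The results cover independent blocks and the pairwise dependence of Corollary 7. They do not cover general priors given by a denoising oracle. Some coordinate structure is needed there, because padding and rotating a hard instance makes the diagonal of $Q$ arbitrarily small.

## Appendix A. Proof of Theorem 2

In this appendix $\pi$ denotes the number $3.14\ldots$

**The gadget.** Choose a rational $t\in[3.98\varepsilon,4\varepsilon]$. Let $B$ be odd, let $U$ be half the sum of $B$ uniform signs, and put
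$$G(y)=\mathbb E\,e^{-t(U-y)^2/2}.$$
Write $P_j=\mathbb P(U=j)$ for $j\in\mathbb Z+\frac12$. For $0<j\le B/2$ we have $1\ge P_{j+1}/P_j\ge1-2(2j+1)/B$. It follows that $1-2j^2/B\le P_j/P_{1/2}\le1$ for all $j$. Hence
$$\frac{G(\frac12)-G(0)}{P_{1/2}}\ge\sum_{l\in\mathbb Z}\big(e^{-tl^2/2}-e^{-t(l+1/2)^2/2}\big)-\frac{C}{t^{3/2}B}.$$
By Poisson summation, the sum equals $4\sqrt{2\pi/t}\,\sum_{l\ge1\text{ odd}}e^{-2\pi^2l^2/t}$. We can therefore fix $B\le Ce^{2\pi^2/t}/t$ such that
$$G(\tfrac12)=G(-\tfrac12)>G(0).\tag{6}$$
In particular, $G$ is not log-concave. Note also that $tB/4\le Ce^{5/\varepsilon}$.

From now on constants may depend on $\varepsilon$. Rescale $G$ to have maximum $1$. It is even, analytic and vanishes at infinity. So its set $\mathcal M$ of maximizers is finite and symmetric, and $0\notin\mathcal M$ by (6). For some integer $q$,
$$1-C\,\mathrm{dist}(y,\mathcal M)\le G(y)\le1-c\min(1,\mathrm{dist}(y,\mathcal M))^q .$$
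Let $y_*$ be the smallest positive element of $\mathcal M$.

**The instance.** Take a graph on $k$ vertices, with $k$ large, and define
$$E(y)=\sum_{\{v,w\}\text{ edge}}(y_v+y_w)^2+k^3|y|^2,\qquad y\in\mathbb R^k.$$
Give each vertex $N=k^{5q+7}$ blocks of $B$ spins, with half-sums $U_{v,j}$. Consider the joint weight
$$\exp\Big(-\frac t2\sum_{v,j}(U_{v,j}-y_v)^2-k^2E(y)\Big).$$
Integrating out $y$ gives a multiple of $e^{-x^\top Qx/2}$, where
$$0\le x^\top Qx=\min_y\Big[t\sum_{v,j}(U_{v,j}-y_v)^2+2k^2E(y)\Big]\le t\sum_{v,j}U_{v,j}^2$$
for all real $x$. Thus $Q\succeq0$, $Q_{ii}\le t/4\le\varepsilon$ and $\|Q\|\le tB/4$. The matrix $Q$ is rational and computable in polynomial time.

**Decoding.** The marginal of $y$ is proportional to $e^{-k^2E(y)}\prod_vG(y_v)^N$. On $\mathcal M^k$, the minimizers of $E$ are exactly $y_*$ times the sign vectors of maximum cuts. Indeed, a coordinate with $|y_v|>y_*$ costs at least $ck^3$, while the edge term is at most $Ck^2$. Every other point of $\mathcal M^k$ has $E\ge E_{\min}+c$, and $E_{\min}\le Ck^4$.

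Within $\ell^\infty$ distance $k^{-5}$ of a point of $\mathcal M^k$, the function $E$ varies by at most $C/k$. This gives the following bounds on unnormalized masses.

- The neighborhood of one minimizer has mass at least $(c/N)^ke^{-k^2E_{\min}-Ck}$.
- The neighborhoods of all non-minimizers have total mass at most $|\mathcal M|^ke^{-k^2E_{\min}-ck^2+Ck}$.
- The rest of $\mathbb R^k$ has mass at most $e^{-cNk^{-5q}}=e^{-ck^7}$.

The first mass dominates, so the signs of $y$ give a maximum cut with probability $1-o(1)$. Given $x$, the vector $y$ is Gaussian with covariance at most $(tN)^{-1}I$. Its conditional mean is computable from $x$ and has the same signs with probability $1-o(1)$. A sampler with total variation error $1/2$ therefore finds a maximum cut with probability $1/2-o(1)$. ∎

## Appendix B. Proofs of Section 4

### B.1 Identities for the Response

Define the total size $\mathcal N$ of the response by
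$$\mathcal N^2=|u|_\Gamma^2+|h|^2+|uX|^2 .$$

**Lemma 9.** *For every test, with $\alpha=\alpha(\Gamma)$,*
$$\mathrm{Var}f\le\|f\|(\|f\|+|r|),\qquad\mathcal N\le3(\|f\|+|r|),$$
$$|h|\le\alpha\|f\|,\qquad|u|_\Gamma\le(1+\alpha)\|f\|.$$
*In particular, (4) holds.*

*Proof.* Differentiating $\psi$ gives
$$\Gamma u+\theta=\mathrm{Cov}(S,f)=\sum_i\mathrm{Cov}(X_i,h_i).\tag{7}$$
Take the inner product with $u$ and substitute $uX=r+g-h$:
$$|u|_\Gamma^2+|h|^2=\langle g,h\rangle-\theta\cdot u+\langle r,h\rangle.\tag{8}$$
By Cauchy–Schwarz, $(|u|_\Gamma^2+|h|^2)^{1/2}\le\|f\|+|r|$. Since $|uX|\le|r|+|g|+|h|$, the bound on $\mathcal N$ follows.

Put $\tilde u=u+\Gamma^{-1}\theta$ and $T^2=|\tilde u|_\Gamma^2+|h|^2$. By (7),
$$\mathrm{Var}f=\langle g,h\rangle+\theta\cdot\tilde u\le\|f\|\,T .$$
By (8), $T^2=\mathrm{Var}f+\langle r,h\rangle\le(\|f\|+|r|)T$. This proves the variance bound.

By the definition of $\alpha$, any two observables satisfy $\mathrm{Cov}(f,f')\le\alpha\|f\|\|f'\|$. Taking $f'=\sum_ih_i$ gives $|h|\le\alpha\|f\|$. Taking $f'$ linear in $S$ gives $|\tilde u|_\Gamma\le\alpha\|f\|$, and hence the last bound. ∎

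### B.2 Proof of Theorem 3

Fix $y$, the prior and a test $(g,\theta)$. Consider the joint law of $(x,z)$ proportional to
$$\pi(x)\,\gamma_{\Gamma_0}(z-S)\,\gamma_\Delta(y-z).$$
Then $x\sim\nu:=\nu_{\Gamma,y}$, and $x$ given $z$ has law $\nu_{\Gamma_0,z}$. The variable $z$ follows the boosted posterior
$$m(z)\propto p_{\Gamma_0}(z)\gamma_\Delta(y-z).$$

A superscript $0$ marks the quantities of the same test in the model $(\Gamma_0,z)$. They are functions of $z$. Gaussian regression gives $\mathbb E[\Gamma_0^{-1}(S-z)\mid x]=\Gamma^{-1}(S-y)$. Hence $f=\mathbb E[f^0\mid x]$ and $\psi(y)=\mathbb E\psi^0(z)$. Differentiating the last identity with $y-z$ held fixed gives
$$u=\mathbb Eu^0+\mathrm{Cov}_m(\psi^0,\nabla\log p_{\Gamma_0}).\tag{9}$$

Write $\rho_0=\rho(\Gamma_0)$. We shall prove
$$|r|^2\le C\delta^2\,\mathbb E\big[(\mathcal N^0)^2+(1+\rho_0)^2|u^0|_{\Gamma_0}^2\big].\tag{10}$$
This implies the theorem. Indeed, Lemma 9 gives $\mathcal N^0\le3(1+\rho_0)\|f^0\|$ and $|u^0|_{\Gamma_0}\le4\|f^0\|$. Also $\mathbb E\|f^0\|^2\le(1+\delta)\|f\|^2$, by the law of total variance and $\Gamma\preceq(1+\delta)\Gamma_0$.

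**Step 1: one site barely changes the law of $z$.** Let
$$H=\nabla^2\log p_{\Gamma_0}=\Gamma_0^{-1}\mathrm{Cov}(S\mid z)\Gamma_0^{-1}-\Gamma_0^{-1}.$$
Since $\alpha(\Gamma_0)\le3$, we have $-\Gamma_0^{-1}\preceq H\preceq2\Gamma_0^{-1}$. Together with $\Gamma_0^{-1}\preceq\delta\Delta^{-1}$, this gives
$$\tfrac23\Delta^{-1}\preceq-\nabla^2\log m\preceq2\Delta^{-1},\qquad \mathrm{Var}_mF\le\tfrac32\delta\,\mathbb E_m|\nabla F|_{\Gamma_0}^2.\tag{11}$$

Fix a site $i$ and let $\nu_i$ be its marginal. Let $m_v$ be the density of $z$ given $x_i=v$, and put
$$w_v(z)=\frac{m_v(z)}{m(z)}=\frac{\mathbb P(x_i=v\mid z)}{\nu_i(v)} .$$
We have $m_v(z)\propto p^{(i)}(z-X_i(v))\gamma_\Delta(y-z)$, where $p^{(i)}$ is $p_{\Gamma_0}$ with site $i$ deleted. Letting $\pi_i$ tend to a point mass shows that $\nabla^2\log p^{(i)}$ obeys the same bounds as $H$. Thus $|\nabla\log m_v-\nabla\log m_{v'}|_\Delta\le2\delta^2$. Moreover, $\nabla\log m$ is a convex combination of the $\nabla\log m_v$.

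Let $m'$ be either some $m_v$ or a translate $m(\cdot-a)$ with $|a|_{\Delta^{-1}}\le\delta$. In both cases $F=\log(m'/m)$ satisfies $|\nabla F|_\Delta\le2\delta$. By (3), $\mathbb E_me^{s(F-\mathbb E_mF)}\le e^{3s^2\delta^2}$ for all real $s$. Since $\mathbb E_me^F=1$, we get $|\mathbb E_mF|\le3\delta^2$. Therefore
$$\|m'/m-1\|_{L^4(m)}\le C\delta,\qquad\|m/m'\|_{L^4(m)}\le C.\tag{12}$$

Put $Y_v=X_i(v)-\mathbb E_\nu X_i$, so that $|Y_v|_{\Delta^{-1}}\le\delta$. For any vector field $U\in L^2(m)$ and any functions $K_v$ with $\|K_v\|_{L^4(m)}\le K$, we claim
$$\sum_v\nu_i(v)\big(\mathbb E_m[K_v\,U\cdot Y_v]\big)^2\le CK^2\,\mathbb E\,\mathrm{Var}(U(z)\cdot X_i\mid z).\tag{13}$$
To see this, write $Y_v=\sum_{v'}\nu_i(v')(X_i(v)-X_i(v'))$. By Jensen and Cauchy–Schwarz, the left side is at most
$$\sum_{v,v'}\nu_i(v)\nu_i(v')\,\mathbb E_m\Big[\frac{K_v^2}{w_vw_{v'}}\Big]\,\mathbb E_m\big[w_vw_{v'}\big(U\cdot(X_i(v)-X_i(v'))\big)^2\big].$$
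The first expectation is at most $CK^2$ by (12). What remains sums to $2\,\mathbb E\,\mathrm{Var}(U\cdot X_i\mid z)$.

**Step 2: an exact formula for the defect.** Let $\psi^{(i)}$ be $\psi^0$ for the model with site $i$ deleted. Then
$$\psi^0(z)+h_i^0(v;z)=\mathbb E[f^0\mid z,x_i=v]=g_i(v)+\psi^{(i)}(z-X_i(v)).$$
Consequently, for every $z$, the expression
$$\psi^0(z+Y_v)+h_i^0(v;z+Y_v)-g_i(v)$$
does not depend on $v$. Integrate it against $m$, using $\psi^0(z+Y_v)-\psi^0(z)=\int_0^1u^0(z+sY_v)\cdot Y_v\,ds$. After moving the shifts onto $m$, we find that
$$\mathbb Eu^0\cdot Y_v+e_1(v)+\mathbb E[h_i^0\mid x_i=v]+e_2(v)-g_i(v)$$
does not depend on $v$, where
$$e_1(v)=\mathbb E_m\Big[u^0\cdot Y_v\int_0^1\Big(\frac{m(z-sY_v)}{m(z)}-1\Big)ds\Big],$$
$$e_2(v)=\mathbb E_m\Big[h_i^0(v;z)\Big(\frac{m(z-Y_v)}{m(z)}-w_v\Big)\Big].$$
Define also
$$e_3(v)=\mathrm{Cov}_m(\psi^0,w_v),\qquad e_4(v)=(u-\mathbb Eu^0)\cdot Y_v .$$
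Since $f=\mathbb E[f^0\mid x]$, we have $h_i(v)=\mathbb E[h_i^0\mid x_i=v]+e_3(v)$. Hence
$$r_i=\text{const}-e_1-e_2+e_3+e_4.\tag{14}$$

**Step 3: the smoothing errors.** By (12) and (13),
$$\mathbb E_{\nu_i}e_1^2\le C\delta^2\,\mathbb E\,\mathrm{Var}(u^0\cdot X_i\mid z).$$
By Cauchy–Schwarz and (12), $e_2(v)^2\le C\delta^2\,\mathbb E_m[w_v\,h_i^0(v;z)^2]$. Since $h_i^0$ is centered given $z$, this gives
$$\mathbb E_{\nu_i}e_2^2\le C\delta^2\,\mathbb E\,\mathrm{Var}(h_i^0\mid z).$$
Summed over $i$, these two errors contribute at most $C\delta^2\,\mathbb E(\mathcal N^0)^2$.

**Step 4: the covariance errors.** By (11) and the Riesz representation theorem, there is a vector field $W\in L^2(m)$ such that
$$\mathrm{Cov}_m(\psi^0,F)=\mathbb E_m[W\cdot\nabla F]\quad\text{for all Lipschitz }F,$$
and
$$\mathbb E|W|_{\Gamma_0^{-1}}^2\le\tfrac32\delta\,\mathrm{Var}_m\psi^0\le\tfrac94\delta^2\,\mathbb E|u^0|_{\Gamma_0}^2.\tag{15}$$
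The field $W$ does not depend on $i$.

For each fixed $z$, consider the test $(0,W(z))$ in the model $(\Gamma_0,z)$. Its responses are
$$u^W=H(z)W(z),\qquad h_i^W(v;z)=W(z)\cdot\nabla\log w_v(z).$$
The second formula holds because $\nabla\log w_v=\Gamma_0^{-1}(\mathbb E[S\mid z,x_i=v]-\mathbb E[S\mid z])$.

The functions $w_v$ and $\nabla\log p_{\Gamma_0}$ are Lipschitz. So the defining property of $W$, together with (9), gives
$$e_3(v)=\mathbb E[h_i^W\mid x_i=v],\qquad e_4(v)=\mathbb E_m[u^W\cdot Y_v].$$
Apply Jensen to $e_3$ and (13) to $e_4$, and then Lemma 9:
$$\sum_i\mathbb E_{\nu_i}(e_3^2+e_4^2)\le C\,\mathbb E\big[|h^W|^2+|u^WX|^2\big]\le C(1+\rho_0)^2\,\mathbb E|W|_{\Gamma_0^{-1}}^2 .$$
With (14), (15) and Step 3, this proves (10). ∎

### B.3 Iterating the Step

Fix $\delta_0\le1/6$ with $C_0\delta_0\le1/6$, and recall $L=\log(2+\Lambda)$.

**Lemma 10.** *Suppose that $|X_i|^2\le2$ and $\sum_iX_iX_i^\top\preceq2\Lambda I$ for all $x$. Suppose also that $\alpha(sI)\le3$ for all $s\ge s_0\ge1$. Then, for $\delta\le\delta_0$,*
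$$\rho(sI)\le2C_0\delta\qquad\text{whenever }s\ge s_0+C\delta^{-3}L .$$

*Proof.* For $s\ge s_0$, Lemma 9 and $|uX|^2\le2\Lambda|u|^2$ give the crude bound $\rho(sI)\le4+4\sqrt{2\Lambda}$. Once $s\ge8\delta^{-3}$, adding $\Delta=8\delta^{-2}I$ is a $\delta$-step. By Theorem 3, each such step replaces $\rho$ by at most $C_0\delta(1+\rho)\le(1+\rho)/6$. After $O(L)$ steps we have $\rho\le1$, and one more step gives the claim. ∎

### B.4 Proof of Proposition 4

**Lemma 11 (Bochner inequality).** *On a finite product space, let*
$$\nu(x)\propto\prod_i\pi_i(x_i)\prod_{i<j}(1-Z_i\cdot Z_j),$$
*where the $Z_i=Z_i(x_i)$ are Hilbert space vectors with $|Z_i|^2\le1/2$. Then, for every function $\varphi$ and every vector $\zeta$,*
$$\mathrm{Var}\Big(\varphi+\zeta\cdot\sum_iZ_i\Big)\le2\sum_i\mathbb E\,\mathrm{Var}(\varphi\mid x_{-i})+|\zeta|^2 .$$

*Proof.* A subscript $i$ on $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ means conditioning on $x_{-i}$. Let $D_{i,v}F$ be the change in $F$ when $x_i$ is set to $v$. Define
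$$c_i(v)=\pi_i(v)\prod_{j\ne i}(1-Z_i(v)\cdot Z_j),\qquad N_i=\sum_vc_i(v),$$
$$\mathcal L_iF=\sum_vc_i(v)D_{i,v}F=-N_i(F-\mathbb E_iF).$$
The generator $\mathcal L=\sum_i\mathcal L_i$ is reversible and irreducible. Let $f=\varphi+\zeta\cdot\sum_iZ_i$, and solve $-\mathcal LF=f-\mathbb Ef$.

For $i\ne j$, the nonnegative weight
$$\nu(x)\,c_i(v)\,c_j(v')\,\big(1-Z_i(v)\cdot Z_j(v')\big)$$
is invariant under each of the exchanges $x_i\leftrightarrow v$ and $x_j\leftrightarrow v'$. Averaging $D_{i,v}F\,D_{j,v'}F$ over these exchanges gives $\frac14(D_{i,v}D_{j,v'}F)^2\ge0$. Hence
$$\mathbb E[\mathcal L_iF\,\mathcal L_jF]\ge\mathbb E[V_i\cdot V_j],\qquad V_i=\sum_vc_i(v)Z_i(v)D_{i,v}F .$$

Now $V_i=N_i\big(\mathrm{Cov}_i(Z_i,F)-(F-\mathbb E_iF)\,\mathbb E_iZ_i\big)$. It follows that
$$\mathbb E_i|V_i|^2=N_i^2\big(|\mathrm{Cov}_i(Z_i,F)|^2+|\mathbb E_iZ_i|^2\,\mathrm{Var}_iF\big)\le\tfrac12N_i^2\,\mathrm{Var}_iF .$$
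Since $\mathbb E_i(\mathcal L_iF)^2=N_i^2\mathrm{Var}_iF$, we obtain
$$\mathrm{Var}f=\mathbb E(\mathcal LF)^2\ge\tfrac12\sum_i\mathbb E[N_i^2\mathrm{Var}_iF]+\mathbb E\Big|\sum_iV_i\Big|^2 .$$
On the other hand,
$$\mathrm{Var}f=-\mathbb E[f\mathcal LF]=\sum_i\mathbb E[N_i\mathrm{Cov}_i(F,\varphi)]+\zeta\cdot\mathbb E\sum_iV_i .$$
By Cauchy–Schwarz and the previous display, this is at most $(\mathrm{Var}f)^{1/2}\big(2\sum_i\mathbb E\,\mathrm{Var}_i\varphi+|\zeta|^2\big)^{1/2}$. ∎

*Proof of Proposition 4.* For the features (5), we have $X_i\cdot X_j=k(A_i\cdot A_j)$, where $k(t)=\sum_{l\ge1}t^l/l^2$. After absorbing one-site factors into the prior, $\nu_{sI,y}$ has pair weights $e^{-k(A_i\cdot A_j)/s}$. Write
$$1-e^{-k(t)/s}=\sum_{l\ge1}G_lt^l .$$

The coefficient of $t^l$ in $k^2$ is
$$\frac1{l^2}\sum_{0<j<l}\Big(\frac1j+\frac1{l-j}\Big)^2\le\frac7{l^2}.$$
By induction, the coefficient of $t^l$ in $k^j$ is at most $7^{j-1}/l^2$. For $s\ge14$, expanding the exponential gives
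$$|sl^2G_l-1|\le\sum_{j\ge2}\frac{2^{1-j}}{j!}<\frac12 .$$

We may therefore set $Z_i=(\sqrt{G_l}\,A_i^{\otimes l})_{l\ge1}$. The pair weights equal $1-Z_i\cdot Z_j$, and $|Z_i|^2\le k(1)/s\le1/2$. Moreover, $\theta\cdot X_i/s=\zeta\cdot Z_i$ for $\zeta_l=\theta_l/(sl\sqrt{G_l})$, and $|\zeta|^2\le2|\theta|^2/s$. Both claims now follow from Lemma 11, since $\mathbb E\,\mathrm{Var}(g_i\mid x_{-i})\le\mathrm{Var}\,g_i$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 5

We first assume that each $x_i$ takes finitely many values.

**Step 1: the lifted model has a small defect.** For each $x$, the Gram matrix $M=(A_i\cdot A_j)$ has diagonal at most $1$ and norm at most $\Lambda$. By the Schur product theorem, all its entrywise powers have norm at most $\Lambda$. So the features (5) satisfy $|X_i|^2\le2$ and $\sum_iX_iX_i^\top\preceq2\Lambda I$. Their $H_2$ components satisfy the latter bound with $\Lambda$ in place of $2\Lambda$.

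Proposition 4 and Lemma 10, with $\delta=\delta_0$, now give $\rho(sI)\le1/3$ for all $s\ge CL$.

**Step 2: weakening the fictitious measurements.** Let $N$ be the least integer with $(1+\delta_0)^N\ge1+6\Lambda/\sigma^2$. Then $N\le CL$. Put $D=8\delta_0^{-2}$ and $s=\sigma^2-ND$. If the constant in the theorem is large enough, then $s\ge\sigma^2/2$, $s\ge D/\delta_0$, and Step 1 applies to $s$. Define
$$\Gamma_j=(s+jD)\,I_{H_1}\ \oplus\ s(1+\delta_0)^j\,I_{H_2},\qquad0\le j\le N .$$
We have $DI\preceq\Gamma_{j+1}-\Gamma_j\preceq\delta_0\Gamma_j$, so each increment is a $\delta_0$-step. By induction, Theorem 3 and (4) give
$$\rho(\Gamma_j)\le\tfrac13,\qquad\alpha(\Gamma_j)\le\tfrac43\qquad(0\le j\le N).$$

Apply Fact 1 to a posterior with noise $\Gamma_{j+1}$, taking $T=(\Gamma_j^{-1}-\Gamma_{j+1}^{-1})^{1/2}\sum_iX_i$. The conditional laws are posteriors with noise $\Gamma_j$. We may therefore take $\gamma=\frac43\cdot\frac{\delta_0}{1+\delta_0}$, for which $(1-\gamma)^{-1}\le(1+\delta_0)^2$. Starting from Proposition 4, we obtain
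$$\sup_y\mathsf C(\nu_{\Gamma_N,y})\le2(1+\delta_0)^{2N}\le8(1+6\Lambda/\sigma^2)^2 .$$

**Step 3: removing them, and part (i).** The covariance $\Gamma_N$ equals $\sigma^2I$ on $H_1$ and $\tau^2I$ on $H_2$, with $\tau^2\ge3\Lambda$. Apply Fact 1 to the original posterior, taking for $T$ the $H_2$ component of $\tau^{-1}\sum_iX_i$. The conditional laws are lifted posteriors with noise $\Gamma_N$.

Each linear functional of $T$ is a sum of one-site functions, so
$$\mathrm{Cov}(T\mid z)\preceq\tfrac43\Lambda\tau^{-2}I\preceq\tfrac12I .$$
Fact 1 thus costs a factor of $2$, which proves (i).

Every test of the original model is also a test of the lifted model. Conditioning on $z$ does not increase its squared norm on average. So the variance inequality in Fact 1 also gives
$$\alpha(\sigma^2I)\le8/3\quad\text{for the original features }A_i\text{ and all }\sigma^2\ge CL.\tag{16}$$
From now on we use only the original features.

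**Step 4: part (ii).** By (16), Lemma 10 applies with $s_0=CL$. Take $\delta=C(L/\sigma^2)^{1/3}$, which is at most $\delta_0$ once the constant in the theorem is large enough. This gives
$$\rho(\sigma^2I)\le C(L/\sigma^2)^{1/3}.$$
Part (ii) follows from (4).

**Step 5: part (iii).** Consider tests with $g=0$. Then $u=\nabla^2\log p_\Gamma\,\theta$, and we need a lower bound on $q:=-\theta\cdot u$. By (8), $q=|u|_\Gamma^2-\langle uX,h\rangle$ and $|u|_\Gamma^2+|h|^2\le2q+|r|^2$. Since $uX=r-h$, these give
$$q\le\mathcal N^2\le6q+5|r|^2.\tag{17}$$

Let $\beta(\Gamma)\ge0$ be the best constant in
$$|r|^2\le\tfrac1{20}\mathcal N^2+\beta(\Gamma)\,|\theta|_{\Gamma^{-1}}^2,$$
over all such tests, all priors and all $y$. By Step 4, $\rho(sI)\le1$ for $s\ge CL$, and hence $\beta(sI)\le1$. We claim that in this range, a $\delta$-step with $\delta$ a small absolute constant divides $\beta$ by at least $12$.

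We use the notation of Appendix B.2. Since $\rho_0\le1$, (10) gives $|r|^2\le C_1\delta^2\,\mathbb E(\mathcal N^0)^2$. Since $\psi^0=\theta\cdot\nabla\log p_{\Gamma_0}$, equations (9) and (11) give
$$\mathbb Eq^0=q+\mathrm{Var}_m\psi^0\le\mathcal N^2+\tfrac32\delta\,\mathbb E(\mathcal N^0)^2 .$$
Now average (17) in the model $(\Gamma_0,z)$:
$$\mathbb E(\mathcal N^0)^2\le6\mathcal N^2+\big(9\delta+\tfrac14\big)\mathbb E(\mathcal N^0)^2+10\,\beta(\Gamma_0)|\theta|_{\Gamma^{-1}}^2 .$$
Choose $\delta$ with $9\delta\le1/4$ and $C_1\delta^2\le1/240$. Then
$$|r|^2\le\tfrac1{240}\big(12\,\mathcal N^2+20\,\beta(\Gamma_0)|\theta|_{\Gamma^{-1}}^2\big),$$
which proves the claim.

Take $O(L)$ such steps, with $\Delta=4\delta^{-2}I$. After enlarging the constant in the theorem, we obtain
$$\beta(\sigma^2I)\le\frac1{20(1+\Lambda/\sigma^2)}.$$
For $\Gamma=\sigma^2I$, equations (7) and (2) give
$$|\theta|_{\Gamma^{-1}}\le|u|_\Gamma+\sqrt{\Lambda/\sigma^2}\,|h|\le\sqrt{1+\Lambda/\sigma^2}\;\mathcal N .$$
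Hence $|r|^2\le\mathcal N^2/10$. By (17),
$$-\theta^\top\nabla^2\log p\;\theta=q\ge\frac{\mathcal N^2}{12}\ge\frac{|\theta|^2}{12(\sigma^2+\Lambda)} .$$

**Step 6: general priors.** Approximate each $A_i$ uniformly by maps that take finitely many values, all within the range of $A_i$. This preserves (2). The posterior densities with respect to $\pi$ converge uniformly, and they are bounded above and below.

Parts (i) and (ii) pass to the limit for functions that are measurable with respect to products of finite partitions. Such functions are dense in $L^2$. Part (iii) passes to the limit because the Hessian is determined by $\mathrm{Cov}_\nu(S)$. ∎

### C.2 Proof of Corollary 6

Write $Q=A^\top A$, with columns $a_i$, and let $\varepsilon=\max_iQ_{ii}$, which we may assume positive. Absorb $b$ into the prior. Apply Theorem 5 with
$$A_i(x_i)=x_ia_i/\sqrt\varepsilon,\qquad\sigma^2=1/\varepsilon,\qquad\Lambda=\|Q\|/\varepsilon,\qquad y=0 .$$
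Its hypothesis holds because
$$\varepsilon\log(2+\|Q\|/\varepsilon)\le\varepsilon\log(2+\|Q\|)+\varepsilon\log(1/\varepsilon),$$
which is small when $c$ is small.

The initial law has density at most $e^{n\|Q\|/2}$ with respect to the target. The Gibbs kernel is positive semidefinite with spectral gap $1/(n\mathsf C)$. So after $j$ updates, the total variation error is at most $\exp\big(n\|Q\|/4-j/(n\mathsf C)\big)$. ∎

### C.3 Proof of Corollary 7

Write $Q'=A^\top A$, with columns $a_i$. For any field $b'$, let $\nu'=\mathsf T_{tI+Q',b'}\pi$. This is a posterior with unit noise and product prior $\mathsf T_{tI,b'}\pi$. Theorem 5 applies to it as in Appendix C.2.

The marginal of $x_i$ under $\nu'$ has density proportional to $p^{(i)}(-x_ia_i)$ with respect to $\mathsf T_{t,b'_i}\pi_i$. Here $p^{(i)}$ is the density of the observation with site $i$ deleted. Theorem 5(iii) gives $-I\preceq\nabla^2\log p^{(i)}\preceq0$. So the marginal is a linear tilt of $\mathsf T_{t,0}\pi_i$, multiplied by a factor in $[e^{-\varepsilon/2},1]$ and renormalized. Hence $\mathrm{Var}_{\nu'}x_i\le e^{\varepsilon/2}\chi_t(\pi)$.

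Part (ii) then gives $\mathrm{Cov}(\nu')\preceq(1+\kappa/2)\chi_t(\pi)I$ when $c$ is small. Finally, apply Fact 1 to $\mathsf T_{Q,b}\pi$ with $T=J^{1/2}x$. The conditional laws are the measures $\nu'$, and we may take $\gamma=1-\kappa/2$. Part (i) completes the proof. ∎
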